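# Learning Mixtures of High-Temperature Ising Models on Arbitrary Graphs without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ising model is a standard model for dependent binary data, and a single Ising model of bounded width can be learned in polynomial time on any graph. We consider data pooled from $k$ unlabeled populations, each following its own Ising model. Mixtures of a fixed number of product distributions or Gaussians can be learned in polynomial time even when the components overlap. We prove the same for Ising models that satisfy Dobrushin's condition and have bounded external fields, provided the mixing weights are bounded below. The graphs are unknown, may differ between components, and may be complete. No separation, rank or identifiability condition is imposed. The algorithm returns a mixture of $k$ Ising models that is close to the truth in total variation. It also returns a polynomial-size list that contains an approximation of the true parameters. At any fixed temperature, such a list can be computed in quasi-polynomial time.

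## 1 Introduction

Binary data such as votes, annotations and neural spikes are often pooled from several populations. The dependencies among the variables may differ between populations, and the population behind a sample is usually not recorded. A mixture of Ising models is the basic model for this situation.

Two neighboring problems are well understood. A single Ising model can be learned efficiently whenever the total interaction at each site is bounded, whatever the degrees (Klivans and Meka, 2017). A mixture of a fixed number of product distributions can be learned efficiently with no separation assumption (Feldman et al., 2008). Published guarantees for mixtures of graphical models reduce to the product case by conditioning on small separators (Anandkumar et al., 2012; Gordon et al., 2023), and dense graphs have no such separators.

In this paper, we ask whether mixtures of Ising models on arbitrary graphs can be learned in polynomial time without separation. To our knowledge, this was open even for two equally weighted components at high temperature. Our contributions are as follows.

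1. We answer the question affirmatively under Dobrushin's condition, for bounded fields and weights bounded below. The algorithm is proper and reaches total variation error $\varepsilon$ on $n$ sites in time $(n/\varepsilon)^{O(1)}$ (Theorem 3.7).
2. We prove an identifiability lemma for signed sums of Ising densities on a constant number of sites. It allows arbitrary couplings among these sites, so no separator is needed.
3. We produce such a signed sum from samples without estimating the posterior probabilities of the components. A predictor that passes a family of calibration tests must lie near the span of the components' conditional laws.
4. Without Dobrushin's condition, we recover a polynomial-size list containing the true parameters in quasi-polynomial time (Theorem 4.1).

## 2 Background

### 2.1 Problem Setting

An Ising model on $\{\pm1\}^n$ has probabilities proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j+h\cdot x)$, where $J$ is symmetric with zero diagonal. We write $J_i$ for the $i$th row and call $f_i(x)=J_i\cdot x+h_i$ the *local field*. We observe independent samples from
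$$P=\sum_{a=1}^k w_aP_a,$$
where $P_a$ is an Ising model with unknown parameters $(J^a,h^a)$ and local fields $f_i^a$.

**Assumption 2.1.** For known $\beta\in(0,1)$ and $M$, all $a$ and $i$ satisfy $\|J^a_i\|_1\le1-\beta$ (Dobrushin's condition) and $|h^a_i|\le M$.

**Assumption 2.2.** For a known $\alpha>0$, every weight satisfies $w_a\ge\alpha$.

The constants $C,c>0$ and those in $O(\cdot)$ depend only on $(k,\beta,M)$ and may change from line to line. We count operations on real numbers. "With high probability" means that the failure probability can be made $\delta$ at the cost of a factor polynomial in $\log(1/\delta)$.

Fixing some sites leaves an Ising model on the others, with the same bound on the rows. Since local fields are bounded,
$$\text{every pattern on }O(1)\text{ sites has probability at least }c\text{ given all other sites.}\tag{1}$$

### 2.2 Related Work: A Single Ising Model

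Efficient algorithms for one model are due to Bresler (2015), Vuffray et al. (2016), and Klivans and Meka (2017). Under Dobrushin's condition, Diakonikolas et al. (2021) tolerate a small fraction of outliers, which does not cover components of comparable weight.

We use three known tools. For a function $\psi$ on the cube, let
$$\|\psi\|_*=\|\psi\|_\infty+\sum_j\max_x|\psi(x)-\psi(x^{(j)})|,$$
where $x^{(j)}$ is $x$ with site $j$ flipped.

**Lemma 2.3.** Let $Q$ be an Ising model with $\|J_i\|_1\le1-\beta$ for all $i$, any external field, and local fields $f_i$.

(a) (Külske, 2003.) For all $v$ and $s>0$, $\;Q(|v\cdot x-\mathbb E_Q\,v\cdot x|\ge s)\le2\exp(-cs^2/\|v\|_2^2)$.

(b) (Dobrushin's comparison theorem; see Föllmer, 1982.) If $Q'$ is an Ising model with local fields $f_i'$, then $|\mathbb E_Q\psi-\mathbb E_{Q'}\psi|\le\beta^{-1}\|\psi\|_*\max_i\mathbb E_{Q'}|f_i-f_i'|$.

The third tool is the interaction screening estimator of Vuffray et al. (2016), run with approximate expectations. We call an estimate $\hat J^a$ *$r$-accurate* if $\|\hat J^a_i\|_1\le1$ and $\|\hat J^a_i-J^a_i\|_\infty\le r$ for all $i$. It need not be symmetric.

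**Lemma 2.4.** Suppose an oracle returns $\mathbb E_{P_a}\psi$ within $\xi\|\psi\|_*$. In time $\mathrm{poly}(n,1/\xi)$ we can compute a $C\sqrt\xi$-accurate $\hat J^a$, and a vector $\hat h^a\in[-M,M]^n$ with $\|\hat h^a-h^a\|_\infty\le Cn\sqrt\xi$.

Appendix A proves Lemmas 2.3(b) and 2.4 in these forms.

### 2.3 Related Work: Mixture Models

Feldman et al. (2008) learn mixtures of $k$ product distributions in time $(n/\varepsilon)^{O(k^3)}$, and Chen and Moitra (2019) reduce the exponent to $O(k^2)$. Moitra and Valiant (2010) and Belkin and Sinha (2010) treat Gaussian mixtures. They use the fact that projections of Gaussians are Gaussian. Marginals of Ising models are in general not Ising models.

For graphical models, Anandkumar et al. (2012) require sparse separators, rank conditions, and a variable that is independent of all others within each component. Gordon et al. (2023) treat Bayesian networks on a known graph of bounded degree under a non-degeneracy condition. Sood and Shah (2026a,b) study mixtures of exponential families and the use of mixtures in causal inference; the latter paper takes identifiability as an assumption.

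We borrow several ideas.

- Guessing a few parameters and then selecting a hypothesis follows Feldman et al. (2008).
- Making identifiability quantitative through real algebraic geometry follows Belkin and Sinha (2010).
- Signed test functions that isolate a component appear in Liu and Moitra (2018).
- Our predictor is trained by the boosting procedure of multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021).
- We capture the component means by a top eigenspace, as in Vempala and Wang (2004).

## 3 Main Results

### 3.1 Limitations of Pooling and Clustering

Take $h=0$, let $J$ equal $1/2$ on the edges of a matching, and mix the models with couplings $J$ and $-J$ equally. For a perfect matching, all pairwise correlations vanish, yet the distance from the uniform distribution tends to one as $n$ grows. Fitting one model to the pooled data therefore fails.

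For a single edge, the mixture is exactly uniform. Hence the samples cannot always be clustered, and the parameters cannot always be identified. This is why our guarantee for the parameters takes the form of a list.

### 3.2 Refining the Couplings

The algorithm works in rounds, each of which squares the error in the couplings. A round uses a short string of *advice* about the true model, and we eventually try every string. The argument has five steps.

1. If Ising densities on a constant-size set of *anchor* sites differ in many places, then a signed sum of them determines their couplings to one more site (Lemma 3.1).
2. After fixing $O(1)$ sites, any two components either differ in many places or can be merged (Lemma 3.2).
3. Given the current estimates, the exponentials of the true fields are approximated by a polynomial-size family of known features (Lemma 3.3).
4. Calibrating a predictor against these features produces the signed sum needed in step 1. This gives the anchor rows to much higher accuracy (Lemma 3.4).
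5. The anchor rows let us compute expectations under each component (Lemma 3.5). Lemma 2.4 then improves every row.

We begin with the finite problem. Let $I$ be a set of sites. Consider at most $k$ *types* $t$, partitioned into *groups*, and write $g(t)$ for the group of $t$. Each group has a quadratic form $q_g(y)=\sum_{i<j}q_{g,ij}y_iy_j$ on $\{\pm1\}^I$, and each type has an offset $o^t\in\mathbb R^I$. For an integer $B$, call $(q,o)$ *$\gamma$-separated* if both of the following hold.

- The forms of any two groups differ by at least $\gamma$ on the coefficients of $B$ disjoint pairs.
- The offsets of any two types in the same group differ by at least $\gamma$ in $B$ coordinates.

For $y\in\{\pm1\}^I$ and $s\in\{\pm1\}$, define
$$F(y,s)=\sum_tb_t\exp\Big(q_{g(t)}(y)+(o^t+\varphi_{g(t)})\cdot y+s\,(\theta_{g(t)}\cdot y+\kappa_t)\Big).\tag{2}$$
The coefficients $b_t$ may have either sign. All other parameters have entries in the box $[-R_0,R_0]$, where $R_0=M+6k+2$.

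**Lemma 3.1.** There are constant positive integers $B$ and $L$ such that the following holds whenever $|I|\le2Bk^2$, $\gamma\le1/2$, and $(q,o)$ is $\gamma/2$-separated.

(a) $\|F(\cdot,+1)\|_2\ge\gamma^L\|b\|_2$.

(b) Let $F'$ have the same $(q,o)$ and parameters $(b',\varphi',\theta',\kappa')$. If $\|b\|_\infty,\|b'\|_\infty\le1$, then for every type $t$,
$$\gamma\,|b_t'|\,\|\theta_{g(t)}-\theta'_{g(t)}\|_\infty\le C\|F-F'\|_2^{1/L}.$$

The proof is in Appendix B. From now on, fix
$$K=104kL^2,\qquad\rho_0=\min(\alpha,c_0),$$
where $c_0$ is a sufficiently small constant. A round has a target accuracy $\rho\le\rho_0$.

A *cell* $\sigma$ is a subcube obtained by fixing $O(1)$ sites, and the other sites are *free*. Conditioning on $\sigma$ gives $P^\sigma=\sum_aw_a^\sigma P_a^\sigma$. By (1), $w_a^\sigma\ge c\alpha$, and we can sample from $P^\sigma$ by rejection.

A *surrogate* on $\sigma$ partitions the components into types and the types into groups. Each group $g$ has a matrix $J^g$, which is the restriction of some $J^a$ to the free sites. Each type has a vector $o^t$ on the free sites with $\|o^t\|_\infty\le M+6k$. Let $Q_t$ be the Ising model $(J^{g(t)},o^t)$, with local fields $f_i^t$. Writing $t(a)$ for the type of component $a$, the *error* of the surrogate is
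$$\max_a\ \max_{i\text{ free}}\ \mathbb E_{P_a^\sigma}|f_i^a-f_i^{t(a)}|.$$

**Lemma 3.2.** There is a set $U$ of $O(1)$ sites, depending only on the true parameters, with the following property. For every $\rho\le\rho_0$, the cube can be partitioned into $O(1)$ cells that fix only sites of $U$. Each cell has

- a scale $\gamma\in\{\rho^{(4K)^j}:1\le j\le2k\}$;
- a surrogate of error at most $\eta:=\gamma^K$;
- a set $I\subseteq U$ of at most $2Bk^2$ free sites, on which the surrogate's couplings and offsets are $\gamma$-separated.

The advice for a round specifies these cells, scales, types, groups and anchor sets. For each cell, it also gives

- the couplings and offsets of the surrogate inside $I$, within $\eta$;
- the probabilities $P_a(\sigma)$, within $\rho^3$;
- $O(1)$ further numbers in $[-1,1]$, defined in Section 5.4, within $\eta$.

Once $U$ is known, this takes $O(\log(1/\rho))$ bits.

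**Lemma 3.3.** Let $z$ be a subvector of the free sites of a cell. Suppose $\|\Delta\|_1=O(1)$ and $\|\Delta\|_\infty=O(r)$. For every integer $D\ge1$, there is a polynomial $\pi(z)$ of degree less than $kD$, whose coefficients have absolute sum $O(1)$, such that
$$\mathbb E_{P^\sigma}|e^{\Delta\cdot z}-\pi(z)|\le C(Cr/D)^{D/2}.$$

Given $r$-accurate estimates, we choose $D$ so that this bound is at most $\eta$. We can take
$$D=O(1)\ \text{ if }r\le\sqrt\rho,\qquad D=O(\log(1/\rho))\ \text{ if }r=1.\tag{3}$$

The next three statements assume $r$-accurate estimates of all components and correct advice. Their procedures succeed with high probability, use $\mathrm{poly}(n,1/\rho)$ samples, and take time $n^{kD}\mathrm{poly}(n,1/\rho)$.

**Lemma 3.4.** In each cell, we can estimate $J^g_{iu}$ within $\zeta:=\gamma^{2L+8}$ for every group $g$, every $i\in I$, and every free site $u\notin I$.

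**Lemma 3.5.** For every $a$ and every efficiently computable $\psi$, we can estimate $\mathbb E_{P_a}\psi$ within $C\rho^3\|\psi\|_*$.

Applying Lemma 2.4 with $\xi=C\rho^3$ completes the round.

**Proposition 3.6.** We can compute $\rho$-accurate estimates of all $J^a$, and estimates of all $h_i^a$ within $n\rho$.

### 3.3 Learning the Mixture

> **Algorithm 1: Learning a mixture of Ising models**
>
> **Input:** Samples from $P$, and $k,\beta,M,\alpha,\varepsilon$.
>
> 1. Set $\rho_j=\rho_0^{2^j}$. Let $j_*$ be the first index with $\rho_{j_*}\le\varepsilon/n^2$.
> 2. For every choice of $U$, of advice for rounds $0,\dots,j_*$, and of weights from an $\varepsilon$-net of the simplex:
>    - Start from $\hat J^a=0$ and apply Proposition 3.6 with $\rho=\rho_0,\dots,\rho_{j_*}$.
>    - Replace each $\hat J^a$ by a nearest matrix in maximum norm that is symmetric, has zero diagonal and satisfies Assumption 2.1.
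>    - Add the resulting mixture to a list.
> 3. **Return** the list and the member chosen by the test in Section 5.5.

A run is discarded if one of its steps is undefined or exceeds its time bound.

**Theorem 3.7.** Under Assumptions 2.1 and 2.2, for $\varepsilon\in(0,1/2)$, Algorithm 1 uses $(n/\alpha\varepsilon)^C$ samples and time
$$(n/\alpha\varepsilon)^C\,n^{C\log(1/\alpha)}.$$
With probability at least $0.9$, both of the following hold.

1. The list has size at most $(n/\alpha\varepsilon)^C$. One of its members has all weights, couplings and external fields within $C\varepsilon$ of the true ones.
2. The returned mixture $\hat P$ has $k$ components satisfying Assumption 2.1, and $d_{TV}(P,\hat P)\le C\varepsilon$.

In particular, for fixed $k,\beta,M,\alpha$, the running time is polynomial in $n$ and $1/\varepsilon$.

## 4 Discussion

The exponent in Theorem 3.7 comes from a Łojasiewicz inequality and is not explicit. Some growth with $k$ should be expected. The density proportional to $1+2^{-|S|}\prod_{i\in S}x_i$ is an equal mixture of $2^{|S|-1}$ product distributions with bounded fields, and learning it amounts to finding a sparse parity under noise.

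The bound is polynomial only when $\alpha$ is constant. The factor $n^{C\log(1/\alpha)}$ arises in the first round, and we do not know whether it can be removed for fixed $k$.

The main use of Dobrushin's condition is to turn a small entrywise error in a row into a small fluctuation of its field. This is automatic once the entrywise error is much smaller than $1/n$. We can reach that accuracy in one round by using polynomials of logarithmic degree.

**Theorem 4.1 (Any Temperature).** Replace Dobrushin's condition by $\|J^a_i\|_1\le\lambda$, and let constants depend on $(k,\lambda,M)$. With probability at least $0.9$, a list as in Theorem 3.7(1) can be computed from $(n/\alpha\varepsilon)^C$ samples in time $n^{C\log(n/\alpha\varepsilon)}$.

The proof is in Appendix C. We do not claim to select a single hypothesis in this regime, because our selection step samples from the candidates.

## 5 Proof of Theorem 3.7: Polynomial Learnability

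We prove Lemmas 3.2–3.5 in order and then analyze Algorithm 1. We may assume that $n$ exceeds any given constant. Otherwise, append independent uniform sites and delete them from the estimates at the end. Since $\gamma\le\rho\le\min(\alpha,c_0)$, a spare factor of $\gamma$ absorbs any constant, and $w_a^\sigma\ge c\gamma$.

### 5.1 Proof of Lemma 3.2: Constructing the Cells

We build a decision tree. At the root no site is fixed, each component is its own type and group, and $Q_{t(a)}=P_a$. At depth $j$ we use the threshold $\gamma_j=\rho^{(4K)^{2k-j}}$.

At each node, form the following *witness sets*, breaking ties by a fixed rule.

- For two groups $g,g'$, greedily choose $B$ disjoint pairs of free sites, each time maximizing $|J^g_{il}-J^{g'}_{il}|$.
- For two types $t,t'$ in one group, choose the $B$ free sites with the largest $|o_i^t-o_i^{t'}|$.

If all chosen differences are at least $\gamma_j$, the node is a leaf, and $I$ is the union of its witness sets.

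Otherwise, take a witness set containing a smaller difference and branch on all patterns of its sites. In each child, absorb the newly fixed sites into the offsets. By (1), an error $\tau$ becomes at most $C\tau$. Then merge as follows.

**Case 1: two types.** Their offsets received the same update, so they differ by less than $\gamma_j$ at every remaining site. Merge the types and keep one offset. The error is at most $C\tau+\gamma_j$.

**Case 2: two groups.** By the greedy choice, every remaining entry of $\Delta=J^{g'}-J^g$ is smaller than $\gamma_j$ in magnitude. Hence $\|\Delta_i\|_2^2\le2\gamma_j$.

Move each type $t$ of $g'$ into $g$, and replace $o^t$ by $o^t+\Delta m_t$, where $m_t$ is the mean of $Q_t$ just before the move. The local field at site $i$ changes by $-\Delta_i\cdot(x-m_t)$. For a component $a$ of type $t$, with conditional mean $m_a$, Lemma 2.3 gives
$$\mathbb E_{P_a^\sigma}|\Delta_i\cdot(x-m_t)|\le\mathbb E_{P_a^\sigma}|\Delta_i\cdot(x-m_a)|+|\Delta_i\cdot(m_a-m_t)|\le C\sqrt{\gamma_j}+C\tau.$$

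Each step lowers the number of groups plus the number of types, so the depth is at most $2k-2$. Each step increases the largest offset by at most $3$. If $\tau\le\gamma_j^K$, the next error is at most
$$C\sqrt{\gamma_j}=C\gamma_{j+1}^{2K}\le\gamma_{j+1}^K.$$
The error bound follows by induction.

Finally, the surrogate and witness sets at a node are determined by the sequence of merges and patterns leading to it. The thresholds only decide which sequences occur. There are $O(1)$ possible sequences, and we let $U$ be the union of all their witness sets. This set does not depend on $\rho$. ∎

We record a consequence. Let $S$ consist of $O(1)$ free sites, and let $z$ denote the remaining free sites. The conditional laws on $S$ satisfy
$$\mathbb E_{P_a^\sigma}\|P_a^\sigma(\cdot\mid z)-Q_{t(a)}(\cdot\mid z)\|_1\le C\eta.\tag{4}$$
Indeed, flipping site $i$ changes their log-ratio by $2|f_i^a-f_i^{t(a)}|$ in magnitude. Their distance is therefore at most $C\sum_{i\in S}\max_{x_S}|f_i^a-f_i^{t(a)}|$. By (1), each maximum is at most $C$ times the conditional expectation given $z$.

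### 5.2 Proof of Lemma 3.3: Polynomial Approximation

Let $\|\Delta\|_1\le C_0$ and put $\mu_a=\mathbb E_{P_a^\sigma}\,\Delta\cdot z$. Take the Hermite interpolant of the exponential at $\mu_1,\dots,\mu_k$, each with multiplicity $D$. Let $\pi(z)$ be its value at $\Delta\cdot z$.

In Newton's form, the $j$th divided difference is at most $e^{C_0}/j!$. Each factor $\Delta\cdot z-\mu_a$ has coefficients of absolute sum at most $2C_0$. The coefficients of $\pi$ therefore have absolute sum at most $e^{3C_0}$.

For any $a$, the remainder formula and $(kD)!\ge D!\,((k-1)D)!$ give
$$|e^{\Delta\cdot z}-\pi(z)|\le\frac{e^{C_0}}{(kD)!}\prod_{a'}|\Delta\cdot z-\mu_{a'}|^D\le\frac{e^{3C_0}}{D!}\,|\Delta\cdot z-\mu_a|^D.$$
Since $\|\Delta\|_2^2=O(r)$, Lemma 2.3(a) gives $\mathbb E_{P_a^\sigma}|\Delta\cdot z-\mu_a|^D\le(CDr)^{D/2}$. Use $D!\ge(D/e)^D$ and average over $a$. ∎

The algorithm never computes $\pi$. Only its existence is used.

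### 5.3 Proof of Lemma 3.4: Recovering the Anchor Rows

Fix a cell and a free site $u\notin I$. Let $z$ denote the free sites outside $I\cup\{u\}$. Let $\mathbf e$ be the indicator vector of the observed pattern on $I\cup\{u\}$. Expectations are under $P^\sigma$.

**The predictor.** A *feature* is a function
$$\chi(z)=e^{\hat v\cdot z}\prod_{j\in S}z_j,\qquad|S|<kD.$$
Here $\hat v$ is a signed sum, with repetitions allowed, of at most $2k(|I|+1)$ rows $\hat J^a_i$ with $i\in I\cup\{u\}$, restricted to $z$. There are $O(n^{kD})$ features, each bounded by $C$.

We construct a vector-valued function $p(z)$, with entries in $[0,1]$, such that
$$|\mathbb E[(\mathbf e-p)_l\,\chi]|\le\eta\quad\text{and}\quad|\mathbb E[(\mathbf e-p)_l\,p_{l'}\,\chi]|\le\eta\tag{5}$$
for all features $\chi$ and coordinates $l,l'$.

Start from $p=0$ and estimate all these expectations within $\eta/4$ from fresh samples. Suppose an estimate exceeds $3\eta/4$ in magnitude. Add the corresponding function $\pm c\eta\chi$ or $\pm c\eta p_{l'}\chi$ to $p_l$, with the sign of the estimate, and clip to $[0,1]$. This lowers $\mathbb E\|\mathbf e-p\|_2^2$ by at least $c\eta^2$. The procedure therefore stops after $O(\eta^{-2})$ updates, and then (5) holds. We evaluate $p(z)$ by replaying the updates.

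**The predictor lies near the true span.** Let $N(z)$ be the matrix whose $t$th column is the exponential in (2), with the surrogate's $(q,o)$ on $I$ and
$$\varphi_g=(J^g_i\cdot z)_{i\in I},\qquad\theta_g=(J^g_{iu})_{i\in I},\qquad\kappa_t=J^{g(t)}_u\cdot z+o_u^t.$$
This column equals $Z_t(z)\,Q_t(\cdot\mid z)$, where $c\le Z_t\le C$. Define
$$d=\det(N^\top N),\qquad\Lambda=N\operatorname{adj}(N^\top N),\qquad A=d\,\mathrm{Id}-\Lambda N^\top.$$
By Lemma 3.1(a), $\gamma^{2kL}\le d\le C$. Moreover, $\Lambda^\top N=d\,\mathrm{Id}$, and $A/d$ is the orthogonal projection onto the complement of the column span of $N$.

Every entry of $A$ or $\Lambda$ is a polynomial of degree at most $2k$ in the entries of $N$. It is thus a combination, with coefficients of absolute sum $O(1)$, of functions $e^{v\cdot z}$. Each $v$ is a signed sum of at most $2k(|I|+1)$ true rows. Write $e^{v\cdot z}=e^{\hat v\cdot z}e^{(v-\hat v)\cdot z}$ and apply Lemma 3.3. Each entry is then within $C\eta$ in $L^1$ of a combination of features with coefficients of absolute sum $O(1)$. Hence (5) implies
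$$|\mathbb E\,p^\top A(\mathbf e-p)|\le C\eta,\qquad\|\mathbb E\,\Lambda^\top(\mathbf e-p)\|_\infty\le C\eta.\tag{6}$$

Let $N(z)b(z)$ be the projection of $p(z)$ onto the span, and let $R(z)$ be the norm of the residual. Since $A\,Q_t(\cdot\mid z)=0$ for every $t$, (4) gives $|\mathbb E\,p^\top A\mathbf e|\le C\eta$. By (6),
$$\mathbb E[dR^2]=\mathbb E[p^\top Ap]\le C\eta.$$
Put $\nu=\gamma^{2kL+2}$, so that $\mathbb ER^2\le\eta/\nu$. Call $z$ *good* if $R(z)\le\eta^{1/4}$. Markov's inequality and the choice of $K$ give
$$P^\sigma(z\text{ is not good})\le\sqrt\eta/\nu\le\nu^2.\tag{7}$$

**Every type is represented.** By (4) and (6),
$$\mathbb E[d\,b_t]=\mathbb E(\Lambda^\top p)_t\ge\sum_{a:\,t(a)=t}w_a^\sigma\,\mathbb E_{P_a^\sigma}[d/Z_t]-C\eta\ge\nu.$$
Both $d$ and $|d\,b_t|$ are at most $C$, so
$$P^\sigma(b_t(z)\ge2\nu^2)\ge c\nu.\tag{8}$$
Lemma 3.1(a) also gives $\|b(z)\|_2\le C\gamma^{-L}\le1/\nu$ for every $z$.

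**Decoding.** Fix a group $g$ and a type $t$ in it. For a fresh sample $z$, search a grid of mesh $\eta$ for parameters $(b',\varphi',\theta',\kappa')$ with
$$\|b'\|_\infty\le1/\nu,\qquad b'_t\ge\nu^2,\qquad\|F'-p(z)\|_2\le2\eta^{1/4}.$$
Here $F'$ is formed with the advised $(q,o)$. The grid has constant dimension, so its size is $\mathrm{poly}(1/\rho)$.

Rounding the parameters, or exchanging the advised and true $(q,o)$, changes (2) by at most $C\eta/\nu$. The search therefore succeeds whenever $z$ is good and $b_t(z)\ge2\nu^2$.

Conversely, suppose $z$ is good and the search succeeds. With the true $(q,o)$, we have $\|F'-N(z)b(z)\|_2\le4\eta^{1/4}$. Lemma 3.1(b), applied to $\nu b$ and $\nu b'$, yields
$$\|\theta'_g-\theta_g\|_\infty\le\frac{C\eta^{1/(4L)}}{\gamma\nu^3}\le\nu^{-4}\gamma^{26kL}\le\zeta.$$

Repeat the search on $C\nu^{-2}\log(1/\delta)$ fresh samples. By (7) and (8), with probability $1-\delta$, more than half of the successful searches come from good points. The coordinatewise median of their outputs is within $\zeta$ of $\theta_g$. Doing this for every $g$ and $u$ proves the lemma. ∎

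### 5.4 Proof of Lemma 3.5: Expectations under One Component

Fix a cell. Let $y=x_I$, and let $z$ now denote all free sites outside $I$.

**From rows to fields.** The second-moment matrix $\Sigma=\mathbb E_{P^\sigma}zz^\top$ is a matrix of rank at most $k$ plus an average of component covariances. By Lemma 2.3(a), its $(k+1)$st eigenvalue is at most $C$.

Compute an empirical second-moment matrix $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{op}\le1$. Let $W$ have rows $\sqrt{\lambda_l}\,v_l^\top$, for the top $k$ eigenpairs of $\hat\Sigma$. Then
$$\Sigma\preceq W^\top W+C\,\mathrm{Id}.$$

Consider an anchor row $v=J^g_i$, restricted to $z$. Since $\|Wv\|_2^2\le v^\top\hat\Sigma v\le1$, the advice can specify $Wv$ within $\eta$. By linear programming, find $\hat v$ such that

- $\|\hat v\|_1\le1$;
- $\hat v$ is entrywise within $\zeta$ of the estimate from Lemma 3.4;
- $W\hat v$ is entrywise within $\eta$ of the advice.

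The true row is feasible. Thus $\|\hat v-v\|_2^2\le4\zeta$ and $\|W(\hat v-v)\|_2\le C\eta$, which gives
$$\mathbb E_{P^\sigma}((\hat v-v)\cdot z)^2\le C\zeta.$$
Use these rows and the advised $(q,o)$ to form estimates $\hat Q_t(y\mid z)$ of the surrogate conditional laws. These laws are Lipschitz in their parameters, so (4) gives
$$\sum_aw_a^\sigma\,\mathbb E_{P_a^\sigma}\|P_a^\sigma(\cdot\mid z)-\hat Q_{t(a)}(\cdot\mid z)\|_1\le C\sqrt\zeta.\tag{9}$$

**Isolating a type.** The advised $(q,o)$ is $\gamma/2$-separated. By Lemma 3.1(a), for every $z$ we can solve a linear system of constant size for a function $\Phi_t(\cdot,z)$ with
$$\sum_y\Phi_t(y,z)\,\hat Q_{t'}(y\mid z)=\mathbf 1\{t=t'\},\qquad|\Phi_t|\le C\gamma^{-L}.$$

Assume $\|\psi\|_*\le1$, and let $\bar\psi_t(z)=\sum_y\hat Q_t(y\mid z)\,\psi(\sigma,y,z)$. Applying (9) twice gives
$$\mathbb E_{P^\sigma}[\Phi_t(y,z)\,\bar\psi_t(z)]=\sum_{a:\,t(a)=t}w_a^\sigma\,\mathbb E_{P_a^\sigma}\psi+O(\gamma^{-L}\sqrt\zeta).$$
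The error term is $O(\gamma^4)$, and we estimate the left side to this accuracy by sampling. Dividing by the same estimate for $\psi\equiv1$ gives a weighted average of $\mathbb E_{P_a^\sigma}\psi$ over the components of type $t$. The error is $O(\gamma^3)$, because their total weight is at least $c\gamma$.

By Lemma 2.3(b), each expectation in this average is within $C\eta$ of $\mathbb E_{Q_t}\psi$. We have therefore estimated each of them within $C\gamma^3\le C\rho^3$. Finally, combine the $O(1)$ cells through
$$\mathbb E_{P_a}\psi=\sum_\sigma P_a(\sigma)\,\mathbb E_{P_a^\sigma}\psi,$$
using the advised probabilities. ∎

### 5.5 Enumeration and Selection

Specifying $U$ takes $O(\log n)$ bits, and the same $U$ serves every round. The advice lengths form a geometric series:
$$\sum_{j\le j_*}O(\log(1/\rho_j))=O(\log(n/\alpha\varepsilon)).$$
Hence there are $(n/\alpha\varepsilon)^{O(1)}$ runs. The zero matrices are $1$-accurate, and $\rho_{j-1}=\sqrt{\rho_j}$. By (3), the first round has $D=O(1+\log(1/\alpha))$ and every later round has $D=O(1)$. This proves the bounds on time, samples and list size.

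We enumerate the advice as a tree, branching when a value is needed and drawing fresh samples for every estimate. A correct branch then exists even though the advice in Section 5.4 depends on the random matrix $W$. Along that branch, Proposition 3.6 applies in every round with high probability.

The final projection is a linear program and at most doubles the error. The couplings are thus within $2\varepsilon/n^2$ of the truth, and the external fields are within $\varepsilon/n$. The exponent of each component changes by at most $2\varepsilon$, uniformly on the cube. This proves statement 1 and shows that some candidate $P_*$ has $d_{TV}(P,P_*)\le C\varepsilon$.

For selection we use the minimum-distance method (Devroye and Lugosi, 2001). Under Dobrushin's condition, Glauber dynamics samples within total variation $\delta$ in $O(n\log(n/\delta))$ steps by path coupling, also after fixing sites (Levin and Peres, 2017). We can therefore sample from every candidate. By the chain rule and (1), we can also estimate each partition function within a factor $1\pm\varepsilon$. This gives, for each candidate $P'$, a computable function $\tilde P'=(1\pm O(\varepsilon))P'$.

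For candidates $P',P''$, the set $S=\{\tilde P'>\tilde P''\}$ satisfies
$$P'(S)-P''(S)\ge d_{TV}(P',P'')-O(\varepsilon).$$
Estimate the probabilities of all these sets within $\varepsilon$, under $P$ and under each candidate. Return the candidate $\hat P$ whose largest discrepancy from $P$ is smallest.

The candidate $P_*$ has discrepancy $O(\varepsilon)$, so $\hat P$ does too. The set associated with $(\hat P,P_*)$ then gives $d_{TV}(\hat P,P_*)=O(\varepsilon)$. This proves statement 2. ∎

## 6 Conclusion

We showed that mixtures of Ising models with Dobrushin's condition, bounded fields and weights bounded below are properly learnable in polynomial time, on arbitrary graphs and without separation. A calibrated predictor takes the place of the conditional independence that separators provide in sparse graphs. Polynomial time remains open for dense models at low temperature and for vanishing weights.

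## A Proofs for a Single Ising Model

### A.1 Proof of Lemma 2.3(b)

Run the Glauber chains of $Q'$ and $Q$ together, updating the same site with an optimal coupling. Take a stationary law $(X,Y)$ of the joint chain. Its marginals are $Q'$ and $Q$. For $p_i=\Pr(X_i\ne Y_i)$, stationarity gives
$$p_i=\tfrac12\,\mathbb E|\tanh f_i'(X)-\tanh f_i(Y)|\le\tfrac12\,\mathbb E_{Q'}|f_i'-f_i|+\sum_j|J_{ij}|\,p_j.$$
Hence $\max_ip_i\le(2\beta)^{-1}\max_i\mathbb E_{Q'}|f_i'-f_i|$. The claim follows from $|\mathbb E\psi(X)-\mathbb E\psi(Y)|\le\|\psi\|_*\max_ip_i$. ∎

### A.2 Proof of Lemma 2.4

Fix $i$ and minimize the convex function
$$S(v,b)=\mathbb E_{P_a}\exp(-x_i(v\cdot x+b))$$
over $\|v\|_1\le1$, $v_i=0$ and $|b|\le M$. Each partial derivative is the expectation of a function with $\|\cdot\|_*=O(1)$. All second derivatives are $O(1)$.

Run the Frank–Wolfe method with the oracle's gradients and steps $s_j=2/(j+2)$. The optimality gap satisfies
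$$G_{j+1}\le(1-s_j)G_j+Cs_j\xi+Cs_j^2,$$
so it is $O(\xi)$ after $\lceil1/\xi\rceil$ steps.

The gradient vanishes at $(J_i^a,h_i^a)$, because $\mathbb E[x_ie^{-x_if_i^a}\mid x_{-i}]=0$. Write $(\Delta,\delta)$ for the error of the output. Taylor's theorem gives $\mathbb E_{P_a}(\Delta\cdot x+\delta)^2\le C\xi$. Conditioning on all sites except $j$ and using (1) gives $\Delta_j^2\le C\xi$. Finally, $|\delta|\le C\sqrt\xi+\|\Delta\|_1\le Cn\sqrt\xi$. ∎

## B Proof of Lemma 3.1: Identifiability

An *$m$-term sum* is a linear combination of at most $m$ functions $e^{v\cdot y}$ on a Boolean cube. We prove exact statements first and then make them quantitative.

### B.1 Linear Independence

**Lemma B.1.** Suppose $v$ differs from $v_1$ in at least one coordinate, and from each of $v_2,\dots,v_m$ in at least $m$ coordinates. Then $e^{v\cdot y}$ is not in the span of the functions $e^{v_l\cdot y}$.

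*Proof.* Choose distinct sites $i_1,\dots,i_m$ such that $v$ and $v_l$ differ at $i_l$. At site $i=i_l$, apply the operator
$$G\mapsto e^{-v_{l,i}}G|_{y_i=1}-e^{v_{l,i}}G|_{y_i=-1}.$$
Together, these operators annihilate every $e^{v_l\cdot y}$. They map $e^{v\cdot y}$ to a nonzero function, since each contributes a factor $2\sinh(v_i-v_{l,i})\ne0$. ∎

The next proof uses an invariant-subspace argument of the kind developed for Hadamard extensions (Chen and Moitra, 2019; Gordon and Schulman, 2022).

**Lemma B.2.** If a quadratic form $q$ has nonzero coefficients on $2m$ disjoint pairs, then $e^q$ is not an $m$-term sum.

*Proof.* Suppose it is. Fix all other sites, and let $y,y'\in\{\pm1\}^{2m}$ collect the first and second endpoints of the pairs. As a matrix indexed by $(y,y')$, the function $e^q$ has rank at most $m$. After rescaling rows and columns, so does $\exp(y^\top\Gamma y')$, where the matrix $\Gamma$ of cross coefficients has no zero on its diagonal.

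Put $u_l(y')=\exp(2\Gamma_l\cdot y')$. For $S\subseteq[2m]$, let $V(S)$ be the span of the products $\prod_{l\in T}u_l$ over $T\subseteq S$. Up to a common positive factor, these products are rows of the matrix. Hence $\dim V(S)\le m$.

Starting from $S=\emptyset$, add an index whenever it enlarges $V(S)$. We stop with $|S|\le m-1$ and $u_lV(S)\subseteq V(S)$ for all $l\notin S$. Since $1\in V(S)$, this space contains the algebra generated by these $u_l$. The dimension of that algebra is the number of distinct values of $(\Gamma_l\cdot y')_{l\notin S}$.

At least $m+1$ columns of $\Gamma$ are nonzero on the rows outside $S$. Choose a linear functional that vanishes on none of these restricted columns. Flipping the corresponding coordinates of $y'$ one at a time, each in the increasing direction, gives $m+2$ distinct values. This contradicts $\dim V(S)\le m$. ∎

**Lemma B.3.** For all $r,m$, there is an integer $B(r,m)$ with the following property. Suppose that any two of the forms $q_1,\dots,q_r$ differ on $B(r,m)$ disjoint pairs. If $G_1,\dots,G_r$ are $m$-term sums and $\sum_ge^{q_g}G_g\equiv0$, then every $G_g\equiv0$.

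*Proof.* We use induction on $r$, the case $r=1$ being trivial. Set
$$B(r,m)=m+\max\{m2^{m+1},\,B(r-1,m2^m)\}.$$
Suppose, after relabeling, that $G_1\not\equiv0$. If $G_r$ has a term $e^{v\cdot y}$, divide the identity by $e^{q_r+v\cdot y}$. We may then assume that $q_r=0$ and that this term is constant.

The function $e^{q_1}G_1$ is not constant, since otherwise $e^{-q_1}$ would contradict Lemma B.2. Choose a site on which it depends, and subtract the two restrictions of the identity at that site. The result is an identity of the same form on the remaining sites, in which

- the new $G_1$ is nonzero;
- $G_r$ has lost a term;
- every other sum has at most twice as many terms;
- each family of disjoint pairs has lost at most one pair.

After at most $m$ repetitions, $G_r$ is gone and the other sums have at most $m2^m$ terms. Our choice of $B(r,m)$ keeps Lemma B.2 applicable throughout. The final identity contradicts the induction hypothesis. ∎

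### B.2 Exact Identifiability

Take $B=\max\{4k,B(k,2k)\}$, and suppose that $(q,o)$ is $\gamma$-separated for some $\gamma>0$.

If $F(\cdot,+1)\equiv0$, Lemma B.3 shows that the contribution of each group vanishes. Lemma B.1 then gives $b=0$.

Now suppose $F=F'$ and $b'_t\ne0$, and let $g=g(t)$. By Lemma B.3, the contributions of $g$ agree for each $s=\pm1$. Let $O$ and $O'$ be the sets of offsets in $g$ that have nonzero coefficients in $b$ and $b'$. We claim that
$$O+\varphi_g+s\theta_g=O'+\varphi_g'+s\theta_g'.\tag{10}$$

Suppose a vector $v$ occurs on only one side. It differs from every other vector on its side in at least $B$ coordinates. The vectors on the opposite side differ pairwise in at least $B$ coordinates, so at most one of them differs from $v$ in fewer than $B/2$. There are fewer than $2k\le B/2$ other vectors in total. Lemma B.1 then contradicts the equality of the two contributions. This proves (10).

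The sets in (10) are nonempty, and $O,O'$ do not depend on $s$. Taking centroids and subtracting the equations for $s=1$ and $s=-1$ gives $\theta_g=\theta_g'$.

### B.3 Quantitative Identifiability

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). Let $G_1,G_2$ be continuous semialgebraic functions on a compact semialgebraic set, such that $G_1=0$ implies $G_2=0$. Then $|G_2|^L\le C|G_1|$ for some integer $L$ and constant $C$.

Let $\mathrm{sep}(q,o)$ be the largest $\gamma\in[0,1]$ for which $(q,o)$ is $\gamma$-separated. It is formed from absolute differences of parameters by finitely many maxima and minima.

Replace every parameter other than $b,b'$ by its exponential. The domain remains a compact box, and $F,F'$ become Laurent polynomials. Differences of parameters are within constant factors of the differences of their exponentials. Thus $\mathrm{sep}$ and $\|\theta_g-\theta'_g\|_\infty$ are within constant factors of continuous semialgebraic functions.

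For (a), restrict to $\|b\|_2=1$ and take $G_1=\|F(\cdot,+1)\|_2$ and $G_2=\mathrm{sep}$. For (b), take
$$G_1=\|F-F'\|_2,\qquad G_2=\mathrm{sep}\cdot|b'_t|\cdot\|\theta_{g(t)}-\theta'_{g(t)}\|_\infty.$$
Section B.2 verifies the hypothesis in both cases.

There are finitely many choices of $|I|$, types and groups, so one $L$ serves them all. Since $\gamma\le1/2$, increasing $L$ absorbs the constant in (a), and homogeneity extends (a) to all $b$. ∎

## C Proof of Theorem 4.1: Any Temperature

Run a single round from $\hat J^a=0$, with $\rho=\min\{\alpha,c_0,\varepsilon n^{-4}\}$ and $D=O(\log(1/\rho))$. Use $\ell_1$ balls of radius $\lambda$, and enlarge the parameter box accordingly. Statement (1) and Lemmas 2.4 and 3.1 need only bounded fields and rows. It remains to replace the four uses of Lemma 2.3.

1. In Case 2 of Section 5.1, merge the groups without shifting the offsets. Each local field changes by at most $n\gamma_j\le\sqrt{\gamma_j}$.
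2. In Section 5.2, use the Taylor polynomial at zero. Its coefficients have absolute sum $O(1)$, and its uniform error is at most $C^D/D!\le\eta$.
3. In Section 5.4, omit $W$. We have $|(\hat v-v)\cdot z|\le2n\zeta\le2\sqrt\zeta$ for every $z$, so (9) holds.
4. Consider the comparison at the end of Section 5.4. By (1), an affine function with $L^1(P_a^\sigma)$ norm at most $\eta$ has linear coefficients $O(\eta)$, and hence constant term $O(n\eta)$. Applying this to $f_i^a-f_i^{t(a)}$ shows that the exponents of $P_a^\sigma$ and $Q_{t(a)}$ differ uniformly by $O(n^2\eta)$, up to an additive constant. Their total variation distance is therefore $O(\rho^3)$.

Proposition 3.6 now gives all couplings and external fields within $\varepsilon$ on the correct branch. Enumerating $U$, the advice and the weights produces a list of size $(n/\alpha\varepsilon)^C$, with the stated time and sample bounds. ∎
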